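# Efficient estimation of arbitrary smooth mean functions for Gaussian processes under small noise asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a parametric mean function of a Gaussian process with small noise from discrete samples. Kobayashi, Nishiwaki, Shimizu and Takaoka proved asymptotic normality and efficiency for means in the range of the covariance operator, under a balance condition between the mesh and the noise level. We remove both restrictions. The mean may belong to any identifiable, continuously differentiable family of continuous functions with linearly independent partial derivatives. In particular, it may leave the Cameron–Martin space, so that the path has no likelihood. An explicit M-estimator is asymptotically normal, with convergence of all moments, whatever the relative speed of the mesh and the noise. It is efficient among all estimators based on the whole path wherever its limit covariance is continuous. This holds on a dense $G_\delta$ set of parameters, and always in the earlier setting. The covariance function may be replaced by an estimate. Counterexamples show that the continuity condition cannot be dropped and that the exact maximum likelihood estimator can be inconsistent.

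**Keywords:** Gaussian process; mean function; small noise; singular measures; asymptotic efficiency.

**MSC2020:** 60G15; 62F12.

## 1 Introduction

A Gaussian process model has two ingredients, a mean function and a covariance function, and they are usually chosen for unrelated reasons. The mean expresses a trend or a growth law, while the covariance describes the fluctuations around it. Likelihood theory ties the two together: Gaussian laws with a common covariance are mutually singular unless their means differ by an element of the Cameron–Martin space $H$. This space can be very small. For the Wiener process it does not contain $\sqrt t$, and for the squared exponential kernel it contains only analytic functions. It is therefore natural to ask how well a mean can be estimated when no compatibility with the covariance is assumed.

Let $X^\varepsilon=h_{\theta_0}+\varepsilon Z$, where $Z$ is a continuous centered Gaussian process with covariance function $K$ and covariance operator $\mathcal K$. Kobayashi, Nishiwaki, Shimizu and Takaoka [7] consider means $h_\theta=\mathcal K\mu_\theta$, where $\mu_\theta$ is a signed measure that is twice continuously differentiable in total variation. They prove that the maximum likelihood estimator (MLE) is asymptotically normal and efficient [7, Section 3.2]. For $n$ discrete samples they obtain the same limit provided that $\varepsilon^{-1}\|K^n-K\|_\infty\to0$, where $K^n$ is the step function approximation of $K$. With a third derivative they also obtain convergence of moments [7, Section 3.3].

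For continuous observation of a family that is smooth in $H$, the problem is equivalent to that of a signal in white noise, treated by Ibragimov and Has'minskii [6]. For means that are linear in $\theta$, there is the theory of best linear unbiased estimation; see Parzen [9], Dette, Pepelyshev and Zhigljavsky [3], and, for regression functions outside $H$, Dette and Zhigljavsky [4]. Shimizu [10] recently studied drifts unrelated to the covariance, but on an expanding horizon with fixed noise and without a claim of optimality. We know of no efficiency theorem for general nonlinear families outside $H$, and providing one is the main purpose of this paper.

Our results are as follows. Assume that $\theta\mapsto h_\theta$ is continuously differentiable in the supremum norm and identifiable, and that its partial derivatives are linearly independent. Define a nonnegative definite matrix $V(\theta)$ by
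$$
c^{\mathsf T}V(\theta)c=\inf\Big\{\operatorname{Var}\int Z\,d\nu\ :\ \int\nabla h_\theta\,d\nu=c\Big\},
$$
where $\nu$ ranges over finite signed measures. In the setting of [7] this is the inverse Fisher information. In general it may be singular. Let $\hat\theta_{n,\varepsilon}$ be the generalized least squares estimator with a vanishing diagonal term added to the covariance matrix.

1. As $n\to\infty$ and $\varepsilon\to0$ at any relative speed, $\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta_0)$ converges in every $L^q$ to an $N(0,V(\theta_0))$ vector (Theorem 3.4).
2. If $V$ is continuous at $\theta_0$, then $N(0,V(\theta_0))$ is the convolution and local minimax bound, even for continuous observation (Theorem 3.10). The continuity points form a dense $G_\delta$ set. If a small error in the specification of the mean is allowed, the minimax bound holds at every point (Theorem 3.11).
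3. The limit in probability is unchanged if $K$ is estimated at any known rate, however slow (Theorem 3.12).

Regularizing the inverse covariance is a familiar device. Carrasco and Florens [2] use it for a continuum of moment conditions whose derivatives lie in the reproducing kernel Hilbert space. Our moment bounds combine standard chaining with an energy inequality in the manner of [7]. The main new step is the lower bound. Derivatives taken in the supremum norm do not control likelihood ratios, and the laws at $\theta_0$ and $\theta_0+\varepsilon u$ may be singular even when the derivative in direction $u$ lies in $H$. We instead move along the vector fields $\theta\mapsto V(\theta)c$, and show that local asymptotic normality holds along them.

Section 2 fixes the notation and studies $V$. Section 3 contains the main theorems. Section 4 gives examples, followed by counterexamples that mark the limits of the theory. Auxiliary results are collected in the appendices.

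## 2 Preliminaries

### 2.1 Notations and definitions

**Notation 2.1.** Let $T=[0,1]$. We write $C(T)$ for the continuous functions with norm $\|\cdot\|_\infty$, $M(T)$ for the finite signed measures, and $\langle\nu,f\rangle=\int f\,d\nu$. Inequalities between symmetric matrices refer to their quadratic forms.

Let $\Theta\subset\mathbb R^p$ be compact and convex with nonempty interior. We write $h\in C^1(\Theta;C(T))$ if $h_\theta(t)$ and its $\theta$-gradient $\nabla h_\theta(t)$ are continuous on $\Theta\times T$. We then put $\dot h_\theta u=u^{\mathsf T}\nabla h_\theta$ and
$$
\omega(s)=\sup\{\|(\dot h_\theta-\dot h_{\theta'})u\|_\infty:\ |\theta-\theta'|\le s,\ |u|\le1\}.
$$
Thus $\omega(s)\to0$ as $s\to0$. Let $\Theta_*$ be the open set of interior points at which $\partial_1h_\theta,\dots,\partial_ph_\theta$ are linearly independent.

**Notation 2.2 (Regularized inner product).** For each $n$, let $0=t_0<t_1<\dots<t_n=1$ be a partition, with $\Delta_i=t_i-t_{i-1}$ and mesh $d_n=\max_i\Delta_i\to0$. The partitions need not be nested. For $f\in C(T)$ let $\mathbf f=(f(t_1),\dots,f(t_n))^{\mathsf T}$ and $|f|_n^2=\sum_i\Delta_if(t_i)^2$. For $\lambda\in[0,1]$ put
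$$
K_n=(K(t_i,t_j))_{i,j=1}^n,\qquad D=\operatorname{diag}(\Delta_i),\qquad \Gamma=K_n+\lambda D^{-1},\qquad (f,g)_\lambda=\mathbf f^{\mathsf T}\Gamma^{-1}\mathbf g,
$$
and $\|f\|_\lambda^2=(f,f)_\lambda$. The value $\lambda=0$ is allowed only if $K_n$ is invertible.

### 2.2 Notations for Gaussian vectors

Let $Z$ be a centered Gaussian vector in $C(T)$, and let $\mathcal K\nu=\int K(\cdot,t)\,\nu(dt)$. We use the following standard facts [1, Chapters 2 and 3].

The Cameron–Martin space $H$ is compactly embedded in $C(T)$. It contains $\mathcal K(M(T))$ as a dense subspace, and $(\mathcal K\nu,f)_H=\langle\nu,f\rangle$ for $f\in H$. The map $\mathcal K\nu\mapsto\langle\nu,Z\rangle$ extends to an isometry $W$ from $H$ onto the $L^2$-closure of $\{\langle\nu,Z\rangle:\nu\in M(T)\}$. With the convention $\|f\|_H=\infty$ for $f\notin H$,
$$
\|f\|_H^2=\sup_{\nu\in M(T)}\{2\langle\nu,f\rangle-\langle\nu,\mathcal K\nu\rangle\},\qquad f\in C(T). \tag{1}
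$$
In particular, $\|\cdot\|_H$ is lower semicontinuous on $C(T)$. Finally, for $f\in H$ the laws of $h+\varepsilon f+\varepsilon Z$ and $h+\varepsilon Z$ are equivalent. The log-density of the first with respect to the second, evaluated at $h+\varepsilon Z$, is
$$
W(f)-\tfrac12\|f\|_H^2. \tag{2}
$$

**Definition 2.3.** For $\theta\in\Theta_*$ let
$$
G(\theta)=\int_T\nabla h_\theta\nabla h_\theta^{\mathsf T}\,dt,\qquad \xi^{\rm LS}_\theta=G(\theta)^{-1}\int_T\nabla h_\theta(t)Z_t\,dt.
$$
Let $\mathcal N_\theta$ be the $L^2$-closure of $\{\langle\nu,Z\rangle:\langle\nu,\nabla h_\theta\rangle=0\}$. Define $\xi_\theta$ by subtracting from each component of $\xi_\theta^{\rm LS}$ its orthogonal projection on $\mathcal N_\theta$, and put $V(\theta)=\operatorname{Cov}\xi_\theta$. Thus $\xi_\theta\sim N(0,V(\theta))$.

Parts (i) and (ii) below are the Gauss–Markov theory of the linearized model (compare [3, 9]).

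**Proposition 2.4.** *Let $\theta\in\Theta_*$ and $c,u\in\mathbb R^p$.*

(i) *If $\langle\nu,\nabla h_\theta\rangle=c$, then*
$$
\mathbb E(\langle\nu,Z\rangle-c^{\mathsf T}\xi_\theta)^2=\langle\nu,\mathcal K\nu\rangle-c^{\mathsf T}V(\theta)c.
$$
*The infimum of this quantity over all such $\nu$ is zero.*

(ii) *We have $\dot h_\theta V(\theta)c\in H$ and $W(\dot h_\theta V(\theta)c)=c^{\mathsf T}\xi_\theta$. Moreover,*
$$
\|\dot h_\theta u\|_H^2=\sup_{a\in\mathbb R^p}\{2a^{\mathsf T}u-a^{\mathsf T}V(\theta)a\}. \tag{3}
$$
*Hence the range of $V(\theta)$ is $\{u:\dot h_\theta u\in H\}$. If all $\partial_jh_\theta$ lie in $H$ and $\Sigma$ is their Gram matrix, then $V(\theta)=\Sigma^{-1}$ and $\xi_\theta=\Sigma^{-1}W(\nabla h_\theta)$.*

(iii) *The continuity points of $V$ form a dense $G_\delta$ subset of $\Theta_*$.*

*Proof.* (i) The measure $\nu=c^{\mathsf T}G(\theta)^{-1}\nabla h_\theta\,dt$ satisfies the constraint, and for it $\langle\nu,Z\rangle=c^{\mathsf T}\xi_\theta^{\rm LS}$. Hence, as $\nu$ ranges over all measures satisfying the constraint, $\langle\nu,Z\rangle$ ranges over a dense subset of $c^{\mathsf T}\xi_\theta+\mathcal N_\theta$. Both claims follow, because $c^{\mathsf T}\xi_\theta\perp\mathcal N_\theta$.

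(ii) Write $c^{\mathsf T}\xi_\theta=W(f)$ with $f\in H$. By the proof of (i), $Z_t\in\nabla h_\theta(t)^{\mathsf T}\xi_\theta+\mathcal N_\theta$. Therefore
$$
f(t)=\mathbb E[Z_tW(f)]=\nabla h_\theta(t)^{\mathsf T}V(\theta)c.
$$
To obtain (3), group the measures in (1) by the value $a=\langle\nu,\nabla h_\theta\rangle$ and use (i). The remaining claims follow from these two identities.

(iii) The function $V$ is locally bounded, since $V(\theta)\le\operatorname{Cov}\xi_\theta^{\rm LS}$. If $\langle\nu,\nabla h_\theta\rangle=c$, then (i) at $\theta'$ and the triangle inequality give
$$
(c^{\mathsf T}V(\theta')c)^{1/2}\le\langle\nu,\mathcal K\nu\rangle^{1/2}+\|V(\theta')\|_{\rm op}^{1/2}\,|c-\langle\nu,\nabla h_{\theta'}\rangle|.
$$
Letting $\theta'\to\theta$ and then taking the infimum over $\nu$ shows that $c^{\mathsf T}Vc$ is upper semicontinuous. By Baire's theorem, it is continuous at the points of a dense $G_\delta$ set. Finitely many vectors $c$ determine $V$ by polarization, which proves the claim. ∎

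## 3 M-estimators for general mean functions

We observe $X^\varepsilon=h_{\theta_0}+\varepsilon Z$ at $t_1,\dots,t_n$. Unless stated otherwise, limits are taken along an arbitrary sequence with $n\to\infty$ and $\varepsilon\to0$. The covariance $K$ is known until Section 3.4. Our assumptions are the following.

**Assumption 1.** $\Theta$ is compact and convex, and $\theta_0$ is an interior point.

**Assumption 2.** $h\in C^1(\Theta;C(T))$.

**Assumption 3.** $h_\theta\ne h_{\theta_0}$ for $\theta\ne\theta_0$.

**Assumption 4.** $\partial_1h_{\theta_0},\dots,\partial_ph_{\theta_0}$ are linearly independent.

**Assumption 5.** The deterministic tuning parameter $\lambda=\lambda_{n,\varepsilon}$ satisfies $\lambda\to0$ and
$$
\eta:=\sup\{\|(\dot h_\theta-\dot h_{\theta'})u\|_\lambda:\ |\theta-\theta'|\le\varepsilon,\ |u|\le1\}\to0.
$$

**Remark 3.1.** Assumption 5 restricts neither the model nor the sampling. By Lemma A.1, $\eta\le\omega(\varepsilon)/\sqrt\lambda$, so the choice
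$$
\lambda=\min\{1,\varepsilon+\omega(\varepsilon)\} \tag{4}
$$
always satisfies it. So does any larger $\lambda\le1$ that tends to zero.

If $\theta\mapsto h_\theta$ is continuously differentiable in $H$, the same lemma shows that every choice with $\lambda\to0$ works. Then $\varepsilon$ need not be known, and $\lambda=0$ is permitted when $K_n$ is invertible. This is the case under Assumptions 1–6 of [7], because $\mathcal K:M(T)\to H$ is bounded. Under those assumptions our Assumptions 1–4 hold, $V$ is continuous at $\theta_0$, and $\xi_{\theta_0}=\Sigma^{-1}\langle\nabla\mu_{\theta_0},Z\rangle$ is the limit found in [7].

### 3.1 Construction of the estimator and consistency

Let $\hat\theta_{n,\varepsilon}$ be a measurable maximizer over $\Theta$ of the continuous contrast
$$
\Psi(\theta)=(h_\theta,X^\varepsilon)_\lambda-\tfrac12\|h_\theta\|_\lambda^2.
$$
Equivalently, it minimizes $\|X^\varepsilon-h_\theta\|_\lambda$. For $\lambda=0$ it is the exact MLE of the discrete sample.

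**Proposition 3.2 (Separation).** *Under Assumptions 1–4 there are a closed ball $U\subset\Theta_*$ centered at $\theta_0$ and constants $\kappa,\bar d>0$ with the following property. For every partition of mesh at most $\bar d$, every admissible $\lambda$, and all $\theta\in U$ and $\theta'\in\Theta$,*
$$
|h_{\theta'}-h_\theta|_n\ge\kappa|\theta'-\theta|,\qquad \|h_{\theta'}-h_\theta\|_\lambda\ge\kappa|\theta'-\theta|.
$$

*Proof.* By Lemma A.1 it suffices to prove the first inequality and then decrease $\kappa$. Suppose that it fails. Then there are $\theta_k\to\theta_0$, $\theta_k'\neq\theta_k$ and partitions with mesh tending to zero, such that the discrete norms of
$$
f_k=(h_{\theta_k'}-h_{\theta_k})/|\theta_k'-\theta_k|
$$
tend to zero. Along a subsequence, $\theta'_k\to\theta'$ and $(\theta_k'-\theta_k)/|\theta_k'-\theta_k|\to v$. Then $f_k$ converges uniformly to a function $f$, which equals $(h_{\theta'}-h_{\theta_0})/|\theta'-\theta_0|$ if $\theta'\ne\theta_0$, and $\dot h_{\theta_0}v$ otherwise. By Assumptions 3 and 4, $f\ne0$. The discrete norms therefore converge to $\|f\|_{L^2(T)}>0$, a contradiction. ∎

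**Theorem 3.3 (Consistency).** *Suppose that Assumptions 1–4 hold and $\varepsilon^2/\lambda\to0$, as is the case for (4). Then, almost surely, $\hat\theta_{n,\varepsilon}\to\theta_0$ and $h_{\hat\theta_{n,\varepsilon}}\to h_{\theta_0}$ in $C(T)$.*

*Proof.* For large $n$, the minimizing property, Proposition 3.2 and Lemma A.1 give
$$
\kappa|\hat\theta_{n,\varepsilon}-\theta_0|\le\|h_{\hat\theta_{n,\varepsilon}}-h_{\theta_0}\|_\lambda\le2\varepsilon\|Z\|_\lambda\le2\varepsilon\lambda^{-1/2}\|Z\|_\infty.\qquad∎
$$

### 3.2 Asymptotic normality and moment convergence

**Theorem 3.4 (Asymptotic normality).** *Under Assumptions 1–5, for every $q\in[1,\infty)$,*
$$
\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta_0)\to\xi_{\theta_0}\sim N(0,V(\theta_0))\quad\text{in }L^q(\Omega;\mathbb R^p),
$$
$$
\varepsilon^{-1}(h_{\hat\theta_{n,\varepsilon}}-h_{\theta_0})\to\dot h_{\theta_0}\xi_{\theta_0}\quad\text{in }L^q(\Omega;C(T)).
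$$

The proof rests on three lemmas. For later use, they allow the true parameter to be any $\theta\in U$. They are stated under Assumptions 1–4, for $d_n\le\bar d$ and $\eta\le1$. The constants $C$ and $C_q$ do not depend on $n,\varepsilon,\lambda$ or $\theta$.

**Notation 3.5.** For $u\in\mathcal U=\varepsilon^{-1}(\Theta-\theta)$ put
$$
g_u=\varepsilon^{-1}(h_{\theta+\varepsilon u}-h_\theta),\qquad r_u=g_u-\dot h_\theta u,\qquad \mathbb L(u)=(g_u,Z)_\lambda-\tfrac12\|g_u\|_\lambda^2.
$$
When $\theta$ is true, $\mathbb L(u)=\varepsilon^{-2}\{\Psi(\theta+\varepsilon u)-\Psi(\theta)\}$, so $\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta)$ maximizes $\mathbb L$. Let
$$
A=A(\theta)=\big((\partial_jh_\theta,\partial_kh_\theta)_\lambda\big)_{j,k},\qquad |u|_A^2=u^{\mathsf T}Au,\qquad \bar\xi_\theta=A^{-1}(\nabla h_\theta,Z)_\lambda.
$$

Proposition 3.2 and Lemma A.1 yield
$$
\|g_u\|_\lambda\ge\kappa|u|,\qquad |u|_A\ge\kappa|u|,\qquad \operatorname{Cov}\bar\xi_\theta\le A^{-1}. \tag{5}
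$$
The matrix $A$ need not stay bounded, so we work in the norm $|\cdot|_A$.

The derivative of $r$ at $z$ is $\dot h_{\theta+\varepsilon z}-\dot h_\theta$. The segment from $\theta$ to $\theta+\varepsilon z$ splits into at most $1+|z|$ pieces of length at most $\varepsilon$. Hence, for $u,v\in\mathcal U$ with $|u|,|v|\le R$,
$$
\|r_u-r_v\|_\lambda\le\eta(1+R)|u-v|,\qquad \|r_u\|_\infty\le\omega(\varepsilon)(1+|u|)|u|. \tag{6}
$$

**Lemma 3.6.** *Let*
$$
\zeta_1=\sup_{u\in\mathcal U}\frac{|(g_u,Z)_\lambda|}{(1+\|g_u\|_\lambda)^{3/2}},\qquad \zeta_2=\sup_{u\in\mathcal U}\frac{|(r_u,Z)_\lambda|}{\eta(1+|u|)^3},
$$
*with $\zeta_2=0$ if $\eta=0$. Then $Y=1+\zeta_1+\zeta_2+|\bar\xi_\theta|_A$ satisfies $\|Y\|_{L^q}\le C_q$ for every $q<\infty$.*

*Proof.* By Lemma A.1, the standard deviation of $(f,Z)_\lambda$ is at most $\|f\|_\lambda$. For $R\ge1$ let $S_R=\{u\in\mathcal U:\|g_u\|_\lambda\le R\}$. For $u,v\in S_R$, (5) and (6) give
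$$
|u|\le R/\kappa,\qquad |u|_A\le R+\|r_u\|_\lambda\le CR^2,\qquad \|g_u-g_v\|_\lambda\le CR|u-v|_A.
$$
Proposition B.1, applied with the norm $|\cdot|_A$, therefore gives
$$
\Big\|\sup_{u\in S_R}|(g_u,Z)_\lambda|\Big\|_{L^q}\le C_qR\sqrt{\log(eR)}.
$$
Applied with the Euclidean norm and (6), it gives
$$
\Big\|\sup_{u\in\mathcal U,\,|u|\le R}|(r_u,Z)_\lambda|\Big\|_{L^q}\le C_q\eta R^2.
$$
Sum these bounds over $R=2^j$, $j\ge0$, with weights $2^{-3j/2}$ and $2^{-3j}$ respectively. This bounds $\zeta_1$ and $\zeta_2$. Finally, $A^{1/2}\bar\xi_\theta$ is centered Gaussian with covariance at most the identity, by (5). ∎

The next lemma is pathwise. It allows a perturbation of the contrast, which is needed in Theorems 3.11 and 3.12.

**Lemma 3.7 (Energy bound).** *Let $0\le\gamma\le1/4$, and let $\pi:\mathcal U\to\mathbb R$ satisfy $\pi(0)=0$ and $|\pi(u)|\le\gamma(1+\|g_u\|_\lambda^2)$. Every maximizer $\hat u$ of $\mathbb L+\pi$ on $\mathcal U$ satisfies*
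$$
|\hat u-\bar\xi_\theta|_A^2\le C(\eta+\gamma+\varepsilon)Y^{17}.
$$

*Proof.* Put $x=\|g_{\hat u}\|_\lambda$. Comparison with $u=0$ gives
$$
0\le\zeta_1(1+x)^{3/2}+\tfrac14-\tfrac14x^2.
$$
Thus $x\le CY^2$. By (5) and (6), $|\hat u|\le CY^2$ and $|\hat u|_A\le CY^4$.

Consider the quadratic function
$$
\mathbb Q(u)=(\dot h_\theta u,Z)_\lambda-\tfrac12|u|_A^2=\tfrac12|\bar\xi_\theta|_A^2-\tfrac12|u-\bar\xi_\theta|_A^2.
$$
We have $\mathbb L(u)-\mathbb Q(u)=(r_u,Z)_\lambda-(\dot h_\theta u,r_u)_\lambda-\frac12\|r_u\|_\lambda^2$. Hence (5) and (6) give
$$
|\mathbb L(u)+\pi(u)-\mathbb Q(u)|\le C(\eta+\gamma)Y(1+|u|_A)^4.
$$
If $\bar\xi_\theta\in\mathcal U$, apply this at $\hat u$ and at $\bar\xi_\theta$. Since $\hat u$ is a maximizer,
$$
\tfrac12|\hat u-\bar\xi_\theta|_A^2=\mathbb Q(\bar\xi_\theta)-\mathbb Q(\hat u)\le C(\eta+\gamma)Y^{17}.
$$
If $\bar\xi_\theta\notin\mathcal U$, then $\varepsilon|\bar\xi_\theta|\ge\operatorname{dist}(U,\partial\Theta)>0$, so $1\le C\varepsilon Y$. In that case $|\hat u-\bar\xi_\theta|_A^2\le CY^8\le C\varepsilon Y^9$. ∎

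**Lemma 3.8.** *For $\theta\in U$ and $c\in\mathbb R^p$,*
$$
V(\theta)\le\operatorname{Cov}\bar\xi_\theta\le A(\theta)^{-1},\qquad \mathbb E\big(c^{\mathsf T}(\bar\xi_\theta-\xi_\theta)\big)^2\le c^{\mathsf T}\big(A(\theta)^{-1}-V(\theta)\big)c.
$$
*Moreover, $\limsup c^{\mathsf T}A(\theta)^{-1}c\le c^{\mathsf T}V(\theta_0)c$ as $n\to\infty$, $\lambda\to0$ and $\theta\to\theta_0$ jointly.*

*Proof.* The functional $f\mapsto c^{\mathsf T}A^{-1}(\nabla h_\theta,f)_\lambda$ is a discrete measure $\nu$ with $\langle\nu,\nabla h_\theta\rangle=c$ and $\langle\nu,Z\rangle=c^{\mathsf T}\bar\xi_\theta$. The displayed inequalities thus follow from Proposition 2.4(i) and (5).

For the last claim, take $\varphi\in C(T)$ and put $v=(\Delta_i\varphi(t_i))_i$ and $a=\sum_iv_i\nabla h_\theta(t_i)$. By the Cauchy–Schwarz inequality, $a^{\mathsf T}u\le(v^{\mathsf T}\Gamma v)^{1/2}|u|_A$ for all $u$. Hence $a^{\mathsf T}A^{-1}a\le v^{\mathsf T}\Gamma v$, and (5) gives
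$$
(c^{\mathsf T}A^{-1}c)^{1/2}\le\big(v^{\mathsf T}K_nv+\lambda|\varphi|_n^2\big)^{1/2}+\kappa^{-1}|c-a|.
$$
By convergence of Riemann sums, the right side tends to
$$
\Big(\iint K(s,t)\varphi(s)\varphi(t)\,ds\,dt\Big)^{1/2}+\kappa^{-1}\Big|c-\int\varphi\,\nabla h_{\theta_0}\,dt\Big|. \tag{7}
$$
Now let $\nu$ be any measure with $\langle\nu,\nabla h_{\theta_0}\rangle=c$. Take $\varphi=\int\rho_k(s,\cdot)\,\nu(ds)$, where $\rho_k$ is continuous and $\rho_k(s,\cdot)$ is a probability density on $T$ supported within $1/k$ of $s$. By uniform continuity of $K$ and $\nabla h_{\theta_0}$, (7) tends to $\langle\nu,\mathcal K\nu\rangle^{1/2}$ as $k\to\infty$. Taking the infimum over $\nu$ and using Proposition 2.4(i) completes the proof. ∎

*Proof of Theorem 3.4.* Lemmas 3.6 and 3.7, with $\pi=0$, give the finite-sample bound
$$
\sup_{\theta\in U}\Big(\mathbb E_\theta\big|\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta)-\bar\xi_\theta\big|_{A(\theta)}^q\Big)^{1/q}\le C_q\sqrt{\eta+\varepsilon}. \tag{8}
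$$
By (5), the same bound holds in the Euclidean norm, with another constant. By Lemma 3.8, $\bar\xi_{\theta_0}-\xi_{\theta_0}\to0$ in $L^2$. This difference is Gaussian, so it tends to zero in every $L^q$. The first claim follows. The second follows from $g_u=\dot h_{\theta_0}u+r_u$ and the second inequality in (6). ∎

### 3.3 Local asymptotic normality and asymptotic efficiency

Let $P_\theta^\varepsilon$ be the law of the whole path $h_\theta+\varepsilon Z$. This family need not be dominated. The next theorem finds a locally asymptotically normal subfamily inside it.

**Theorem 3.9 (Local asymptotic normality).** *Suppose that Assumptions 1, 2 and 4 hold and that $V$ is continuous at $\theta_0$. For every $u=V(\theta_0)c$ there are parameters $\theta_\varepsilon(u)=\theta_0+\varepsilon u+o(\varepsilon)$, with $\theta_\varepsilon(0)=\theta_0$, such that $P^\varepsilon_{\theta_\varepsilon(u)}$ is equivalent to $P^\varepsilon_{\theta_0}$ and*
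$$
\log\frac{dP^\varepsilon_{\theta_\varepsilon(u)}}{dP^\varepsilon_{\theta_0}}(h_{\theta_0}+\varepsilon Z)\to c^{\mathsf T}\xi_{\theta_0}-\tfrac12c^{\mathsf T}V(\theta_0)c\quad\text{in }L^2.
$$

*Proof.* For each $u$ fix one such $c$, taking $c=0$ for $u=0$. Choose a closed ball in $\Theta_*$ centered at $\theta_0$, and $L>0$ such that $|V(\theta)c|\le L$ on it. For small $\varepsilon$, this ball contains $B_\varepsilon=\{\theta:|\theta-\theta_0|\le L\varepsilon\}$. Put
$$
\alpha_\varepsilon=\sup_{\theta\in B_\varepsilon}|V(\theta)c-u|,\qquad \sigma_\varepsilon^2=\sup_{\theta\in B_\varepsilon}c^{\mathsf T}V(\theta)c.
$$
By continuity at $\theta_0$, we have $\alpha_\varepsilon\to0$ and $\sigma_\varepsilon^2\to c^{\mathsf T}V(\theta_0)c=\|\dot h_{\theta_0}u\|_H^2$.

Fix $\varepsilon$ and an integer $N\ge1$. As in the proof of Peano's existence theorem, form the Euler polygon
$$
\vartheta_0=\theta_0,\qquad \vartheta_{j+1}=\vartheta_j+\frac\varepsilon NV(\vartheta_j)c,\qquad 0\le j<N.
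$$
All its vertices lie in $B_\varepsilon$, and $|\vartheta_N-\theta_0-\varepsilon u|\le\varepsilon\alpha_\varepsilon$. Taylor's formula in $C(T)$ gives
$$
h_{\vartheta_N}-h_{\theta_0}=\frac\varepsilon N\sum_{j<N}\dot h_{\vartheta_j}V(\vartheta_j)c+R_N,\qquad \|R_N\|_\infty\le L\varepsilon\,\omega(L\varepsilon/N).
$$
By Proposition 2.4(ii), the first term on the right has $H$-norm at most $\varepsilon\sigma_\varepsilon$. The remainder need not lie in $H$, but it tends to zero uniformly as $N\to\infty$.

Let $\theta_\varepsilon(u)$ be a limit point of the endpoints $\vartheta_N$ as $N\to\infty$. Then $|\theta_\varepsilon(u)-\theta_0-\varepsilon u|\le\varepsilon\alpha_\varepsilon$. By lower semicontinuity of $\|\cdot\|_H$,
$$
f_\varepsilon:=\varepsilon^{-1}(h_{\theta_\varepsilon(u)}-h_{\theta_0})\in H,\qquad \|f_\varepsilon\|_H\le\sigma_\varepsilon.
$$

Now let $\varepsilon\to0$. We have $f_\varepsilon\to\dot h_{\theta_0}u$ in $C(T)$, so $(\mathcal K\nu,f_\varepsilon)_H\to(\mathcal K\nu,\dot h_{\theta_0}u)_H$ for every $\nu$. Since $f_\varepsilon$ is bounded in $H$ and $\mathcal K(M(T))$ is dense, $f_\varepsilon\to\dot h_{\theta_0}u$ weakly in $H$. Since also $\limsup\|f_\varepsilon\|_H\le\|\dot h_{\theta_0}u\|_H$, the convergence is strong. The theorem follows from (2) and Proposition 2.4(ii). ∎

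A *loss function* is a continuous $w:\mathbb R^p\to[0,\infty)$ of at most polynomial growth whose sublevel sets are convex and symmetric. An estimator $\tilde\theta_\varepsilon$ is *regular* at $\theta_0$ if the law of $\varepsilon^{-1}(\tilde\theta_\varepsilon-\theta)$ under $P_\theta^\varepsilon$ has the same weak limit along all sequences $\theta=\theta_0+O(\varepsilon)$.

**Theorem 3.10 (Asymptotic efficiency).** *Under Assumptions 1–5, every loss function satisfies*
$$
\lim_{\delta\downarrow0}\ \limsup\ \sup_{|\theta-\theta_0|\le\delta}\mathbb E_\theta\, w\big(\varepsilon^{-1}(\hat\theta_{n,\varepsilon}-\theta)\big)\le\mathbb E\,w(\xi_{\theta_0}). \tag{9}
$$
*Suppose in addition that $V$ is continuous at $\theta_0$. Then every estimator $\tilde\theta_\varepsilon$ based on the whole path satisfies*
$$
\lim_{M\to\infty}\ \liminf\ \sup_{|\theta-\theta_0|\le M\varepsilon}\mathbb E_\theta\, w\big(\varepsilon^{-1}(\tilde\theta_\varepsilon-\theta)\big)\ge\mathbb E\,w(\xi_{\theta_0}). \tag{10}
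$$
*In this case $\hat\theta_{n,\varepsilon}$ is regular, and the limit law of every regular estimator has $N(0,V(\theta_0))$ as a convolution factor.*

*Proof.* Suppose that (9) fails. By a diagonal argument, there are a subsequence and parameters $\theta\to\theta_0$ along which the risk exceeds $\mathbb Ew(\xi_{\theta_0})$ by a fixed amount. By Lemma 3.8 we may also assume that $\operatorname{Cov}\bar\xi_\theta\to V'$, with $V'\le V(\theta_0)$. By (8), the normalized errors converge in law to $N(0,V')$ and have bounded moments of all orders. The risk therefore tends to $\int w\,dN(0,V')$. By Anderson's inequality this is at most $\mathbb Ew(\xi_{\theta_0})$, a contradiction.

If $V$ is continuous at $\theta_0$, Lemma 3.8 gives $\operatorname{Cov}\bar\xi_\theta\to V(\theta_0)$ whenever $\theta\to\theta_0$. Regularity then follows from (8). Inequality (10) and the convolution statement follow from Theorem 3.9 and Proposition B.2. ∎

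At a discontinuity of $V$, (10) can fail (Proposition 4.5(b)). Any gain over $\hat\theta_{n,\varepsilon}$ there disappears once the mean is specified only up to an error slightly larger than $\varepsilon\omega(\varepsilon)$.

**Theorem 3.11 (Efficiency at every point).** *Suppose that Assumptions 1–4 hold. Let $\tau=\tau_\varepsilon\in(0,1]$ satisfy $\tau\to0$ and $\omega(\varepsilon)/\tau\to0$, and take $\lambda=\tau$. Consider the enlarged model*
$$
X^\varepsilon=h_\theta+\varepsilon b+\varepsilon Z,\qquad b\in C(T)\text{ unknown},\quad\|b\|_\infty\le\tau.
$$
*Then (9) and (10) hold with the suprema taken over both $\theta$ and $b$, whether or not $V$ is continuous at $\theta_0$.*

*Proof.* Assumption 5 holds because $\eta\le\omega(\varepsilon)/\sqrt\tau$. The term $b$ adds $\pi(u)=(g_u,b)_\lambda$ to $\mathbb L$, and $\|b\|_\lambda\le\sqrt\tau$. Lemma 3.7 with $\gamma=\sqrt\tau$ shows that the left side of (8) tends to zero uniformly in $b$. Hence (9) follows as before.

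For (10), let $u=V(\theta_0)c$ and $\theta=\theta_0+\varepsilon u$. Take $b=-r_u$, with $r_u$ computed at $\theta_0$. By (6), this $b$ is admissible for small $\varepsilon$. The observation is then $h_{\theta_0}+\varepsilon\dot h_{\theta_0}u+\varepsilon Z$. By (2) and Proposition 2.4(ii), its log-likelihood ratio with respect to $P^\varepsilon_{\theta_0}$ is exactly $c^{\mathsf T}\xi_{\theta_0}-\frac12c^{\mathsf T}V(\theta_0)c$. Proposition B.2 applies. ∎

### 3.4 Estimated covariance

**Theorem 3.12.** *Suppose that Assumptions 1–5 hold with $\lambda>0$. Let $\hat K_n$ be a symmetric nonnegative definite random matrix, which may depend on the data in any way, such that*
$$
\chi:=\max_{i,j}|(\hat K_n)_{ij}-K(t_i,t_j)|=o_p(\lambda^{3/2}).
$$
*Let $\check\theta_{n,\varepsilon}$ be the estimator computed with $\hat K_n$ in place of $K_n$. Then $\varepsilon^{-1}(\check\theta_{n,\varepsilon}-\theta_0)\to\xi_{\theta_0}$ in probability.*

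Since $\lambda$ may tend to zero arbitrarily slowly, any known rate of consistency for $\hat K_n$ is enough.

*Proof.* Put $\hat\Gamma=\hat K_n+\lambda D^{-1}$ and $a=\chi/\lambda$. By (11) below, $(1-a)\Gamma\le\hat\Gamma\le(1+a)\Gamma$. On the event $\{a\le1/2\}$ it follows that
$$
|\mathbf f^{\mathsf T}(\hat\Gamma^{-1}-\Gamma^{-1})\mathbf g|\le2a\|f\|_\lambda\|g\|_\lambda.
$$
Replacing $\Gamma$ by $\hat\Gamma$ adds $\pi(u)=\mathbf g_u^{\mathsf T}(\hat\Gamma^{-1}-\Gamma^{-1})(\mathbf Z-\frac12\mathbf g_u)$ to $\mathbb L$. Since $\|Z\|_\lambda\le\lambda^{-1/2}\|Z\|_\infty$, on this event
$$
|\pi(u)|\le\gamma(1+\|g_u\|_\lambda^2),\qquad \gamma=2\chi\lambda^{-3/2}(1+\|Z\|_\infty)=o_p(1).
$$
Thus Lemma 3.7 applies with probability tending to one. Lemmas 3.6 and 3.8 finish the proof. ∎

## 4 Examples and counterexamples

### 4.1 Examples

In the first three examples $Z$ is the Wiener process. Thus $H$ consists of the absolutely continuous functions $f$ with $f(0)=0$ and $\|f\|_H^2=\int f'^2<\infty$.

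**Example 4.1 (The balance condition).** Let $h_\theta=\mathcal K(\theta\,dt)$ and $t_i=i/n$. The unconstrained maximizer of the discrete contrast of [7] is Gaussian, with variance of order $\varepsilon^2$ and mean
$$
\theta_0\,\frac{\sum_{j\le n}j(j-1/2)}{\sum_{j\le n}j^2}=\theta_0\Big(1-\frac3{4n+2}\Big).
$$
For $\theta_0\neq0$, that estimator therefore has the efficient limit only if $n\varepsilon\to\infty$. Theorem 3.4 needs no such condition.

**Example 4.2 (Power trend).** Let $h_\theta(t)=t^\theta$, where $\Theta$ is a compact interval in $(0,\infty)$. The mean lies in $\mathcal K(M(T))$ only for $\theta\ge1$, and in $H$ only for $\theta>1/2$. Since $\|\partial_\theta h_\theta\|_H^2=\int_0^1t^{2\theta-2}(1+\theta\log t)^2\,dt$,
$$
V(\theta)=\frac{(2\theta-1)_+^3}{2\theta^2-2\theta+1}.
$$
This function is continuous, so Theorem 3.10 applies in full at every interior point. For $\theta_0\le1/2$ the error is $o_p(\varepsilon)$.

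**Example 4.3 (Unknown onset time).** Let $h_\theta(t)=\theta_1t+(t-\theta_2)_+^a$, with $1<a\le3/2$ and $0<\theta_2<1$. Here $\partial_1h_\theta\in H$ and $\partial_2h_\theta\notin H$, so $V\equiv\operatorname{diag}(1,0)$. The onset time is estimated with error $o_p(\varepsilon)$. The slope is estimated as efficiently as if the onset time were known.

**Example 4.4 (Unknown Hurst index).** Let $Z$ be standard fractional Brownian motion with unknown index $\beta\in(0,1)$ and covariance $K_\beta$. Let $h$ be any family satisfying Assumptions 1–4. We verify the hypotheses of Theorem 3.12, again with no relation between $n$ and $\varepsilon$, using the usual ratio of quadratic variations.

Put $m=\lfloor-\log(d_n+\varepsilon+\omega(\varepsilon))\rfloor$ and $\lambda=1/\log m$. Then $m\to\infty$, both $d_n$ and $\omega(\varepsilon)$ are at most $e^{-m}$, and Assumption 5 holds. For $l\in\{m,2m\}$ and $1\le j\le l$, let $s_j$ be the first observation time not less than $j/l$. Define
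$$
J_lf=\big(f(s_1),f(s_2)-f(s_1),\dots,f(s_l)-f(s_{l-1})\big),\qquad Q_l=\min_{\theta\in\Theta}|J_l(X^\varepsilon-h_\theta)|^2.
$$
Let $\hat\beta=\frac12\{1-\log_2(Q_{2m}/Q_m)\}$ if this is a number in $(0,1)$, and $\hat\beta=1/2$ otherwise.

If $\theta_0+\varepsilon\tilde u$ attains $Q_l$, then $|J_lg_{\tilde u}|\le2|J_lZ|$. Proposition 3.2 for the partition $(s_j)$ gives $\kappa|\tilde u|\le\sqrt l\,|J_lg_{\tilde u}|=O_p(m)$. Let $\Pi$ be the deterministic orthogonal projection on the span of the vectors $J_l\partial_kh_{\theta_0}$. By (6),
$$
|(I-\Pi)J_lZ|-O_p(m^{5/2}e^{-m})\le\varepsilon^{-1}Q_l^{1/2}\le|J_lZ|.
$$
The vector $J_lZ$ differs by $O_p(m^{1/2}e^{-\beta m})$ from the vector $y$ of increments of $Z$ over the grid $j/l$. The covariance matrix $S$ of $y$ has trace $l^{1-2\beta}$, and its correlation at lag $k$ is $O(k^{2\beta-2})$. Hence its Frobenius norm satisfies $\|S\|_F/\operatorname{tr}S=O(m^{-a})$ for some $a>0$. Since $\operatorname{Var}|y|^2=2\|S\|_F^2$ and $\mathbb E|\Pi y|^2\le p\|S\|_F$, we obtain
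$$
Q_l=\varepsilon^2l^{1-2\beta}\big(1+O_p(m^{-a})\big),\qquad \hat\beta-\beta=O_p(m^{-a}).
$$
The map $\beta\mapsto K_\beta$ is locally Lipschitz in the supremum norm. Thus $\|K_{\hat\beta}-K_\beta\|_\infty=o_p(\lambda^{3/2})$, and the plug-in estimator has the same limit as when $\beta$ is known.

### 4.2 Counterexamples

The following phenomena occur for every noise of infinite rank, even with infinitely differentiable parametrizations.

**Proposition 4.5.** *Let $\dim H=\infty$. For each statement below there is a family $h\in C^\infty(\Theta;C(T))$ that satisfies it and satisfies Assumptions 1–4 at every interior point. In (a)–(c), $\Theta=[-1,1]$.*

(a) *(The exact MLE can fail.) Suppose that every $K_n$ is invertible. Then $V=1$ near $\theta_0=0$, but the exact MLE is inconsistent along some sequence with $n\to\infty$ and $\varepsilon\to0$.*

(b) *(Continuity cannot be dropped.) Let $F\subset(-1,1)$ be compact and nowhere dense. Then $V=\mathbf 1_F$, but $\theta$ can be recovered from the path without error. In particular, (10) fails at every point of $F$.*

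(c) *(No general rate beyond $o(\varepsilon)$.) Let $0<\varrho(\varepsilon)=o(\varepsilon)$. Then $V\equiv0$, but no estimator has error $O_p(\varrho(\varepsilon))$ uniformly on any interval as $\varepsilon\to0$.*

(d) *(Every smooth covariance field occurs.) Let $V_0$ be a smooth field of nonnegative definite matrices on $\mathbb R^p$. Then $V=V_0$ on the interior of $\Theta$.*

*Proof.* We take $h_\theta=\sum_{k\ge0}a_k(\theta)e_k$ as in Lemma A.2. In (a)–(c) we set $a_0(\theta)=\theta$, which ensures Assumptions 3 and 4.

(a) We adapt the standard example of a compact set on which $W$ is unbounded (see [5]). For $k\ge1$, let $a_k$ be smooth bump functions with disjoint supports in $(1/2,1)$. Let $a_k$ attain its maximum $\alpha_k=(\log(k+2))^{-1/4}$ at $s_k$. Then $V=1$ near $0$. For $\lambda=0$ and $\theta_0=0$, the bound $\|h_{s_k}\|_0^2\le\|h_{s_k}\|_H^2\le2$ gives
$$
\sup_{\theta\le1/2}\Psi(\theta)\le\varepsilon|(e_0,Z)_0|,\qquad \Psi(s_k)\ge\varepsilon\alpha_k(e_k,Z)_0-\varepsilon|(e_0,Z)_0|-1.
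$$
For $f\in H$ we have $(f,Z)_0=W(\Pi_nf)$, where $\Pi_n$ is the orthogonal projection on the span of the functions $K(t_i,\cdot)$. The map $t\mapsto K(t,\cdot)$ is continuous into $H$ and its values span a dense subspace. Hence $\Pi_nf\to f$. For fixed $\varepsilon$ and $N$, it follows that
$$
\liminf_{n\to\infty}\mathbb P(\hat\theta_{n,\varepsilon}>1/2)\ge\mathbb P\Big(\max_{1\le k\le N}\alpha_kW(e_k)>2|W(e_0)|+\varepsilon^{-1}\Big).
$$
The $W(e_k)$ are independent standard normal variables, so $\sup_k\alpha_kW(e_k)=\infty$ almost surely. The right side therefore tends to one as $N\to\infty$. It remains to let $n$ grow fast enough as $\varepsilon\to0$.

(b) Choose a smooth function $\psi$ with $\psi'\ge0$ and $\{\psi'=0\}=F$. It is strictly increasing. Put $a_k=\psi$ for all $k\ge1$. Then $\|\partial_\theta h_\theta\|_H$ equals $1$ on $F$ and $\infty$ elsewhere, so $V=\mathbf 1_F$. For $k\ge1$,
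$$
\langle\nu_k,X^\varepsilon\rangle=\psi(\theta)+\varepsilon W(e_k).
$$
The strong law of large numbers recovers $\psi(\theta)$, and hence $\theta$.

(c) Choose $\varepsilon_k\downarrow0$ with $\varrho(\varepsilon_k)\le\varepsilon_k/k^2$, and put $s_k=\varepsilon_k/k$ and $N_k=2^k/s_k$. As the remaining coefficients take $N_j^{-1}\cos N_j\theta$ and $N_j^{-1}\sin N_j\theta$, $j\ge1$. Each pair contributes $1$ to $\|\partial_\theta h_\theta\|_H^2$, so $V\equiv0$. On the other hand,
$$
\|h_{\theta+s_k}-h_\theta\|_H^2\le s_k^2+\sum_{j\ge1}\min\{s_k^2,4N_j^{-2}\}\le(k+2)s_k^2=o(\varepsilon_k^2).
$$
By (2), the total variation distance between $P^{\varepsilon_k}_{\theta+s_k}$ and $P^{\varepsilon_k}_\theta$ tends to zero. Since $s_k/\varrho(\varepsilon_k)\ge k$, an estimator with uniform error $O_p(\varrho(\varepsilon))$ would distinguish these two laws with probability tending to one. This is impossible.

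(d) Put $G_0=0$ and $G_j=(V_0+I/j)^{-1}$ for $j\ge1$. Each $G_j-G_{j-1}$ is a smooth Riemannian metric on $\mathbb R^p$. By Nash's theorem [8], every such metric is induced by a smooth embedding in a Euclidean space. Let $(a_k)$ list the coordinates of all these embeddings. Then Assumptions 3 and 4 hold, and
$$
\|\dot h_\theta u\|_H^2=\sup_ju^{\mathsf T}G_j(\theta)u=\sup_c\{2c^{\mathsf T}u-c^{\mathsf T}V_0(\theta)c\}.
$$
A nonnegative quadratic form is determined by its Legendre transform, so (3) gives $V=V_0$. ∎

**Remark 4.6.** In (d), take $p=3$ and let $V_0$ be the orthogonal projection on the kernel of $d\theta_3-\theta_1\,d\theta_2$. The directions of finite information then form a plane field to which no smooth surface is everywhere tangent. Thus (10) cannot in general be obtained by passing to a smooth submodel tangent to those directions and applying the classical theory to it.

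The set $F$ in (b) may have positive Lebesgue measure. Hence (10), which holds on a dense $G_\delta$ set, need not hold almost everywhere. By (c), the best rate in the directions annihilated by $V$ depends on more than $V$, and we do not determine it.

## Appendix A Operators

**Lemma A.1.** *For every symmetric $n\times n$ matrix $B$ and every $v\in\mathbb R^n$,*
$$
|v^{\mathsf T}Bv|\le\max_{i,j}|B_{ij}|\;v^{\mathsf T}D^{-1}v. \tag{11}
$$
*For every $f\in C(T)$,*
$$
\frac{|f|_n^2}{1+\|K\|_\infty}\le\|f\|_\lambda^2\le\|f\|_H^2,\qquad \lambda\|f\|_\lambda^2\le\|f\|_\infty^2,\qquad \operatorname{Var}(f,Z)_\lambda\le\|f\|_\lambda^2.
$$

*Proof.* Since $\sum_i\Delta_i=1$, we have $(\sum_i|v_i|)^2\le\sum_iv_i^2/\Delta_i$. This gives (11). Consequently $\lambda D^{-1}\le\Gamma\le(1+\|K\|_\infty)D^{-1}$, which yields the bounds involving $|f|_n$ and $\|f\|_\infty$. Since $\Gamma\ge K_n$, formula (1) gives
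$$
\|f\|_\lambda^2=\sup_v\{2v^{\mathsf T}\mathbf f-v^{\mathsf T}\Gamma v\}\le\|f\|_H^2.
$$
For the same reason, $\operatorname{Var}(f,Z)_\lambda=\mathbf f^{\mathsf T}\Gamma^{-1}K_n\Gamma^{-1}\mathbf f\le\|f\|_\lambda^2$. ∎

**Lemma A.2.** *Let $\dim H=\infty$ and $a_0,a_1,\ldots\in C^\infty(\mathbb R^p)$. There is an orthonormal sequence $e_k=\mathcal K\nu_k$ in $H$ such that $\sum_ka_k(\theta)e_k$ converges in $C^m(\Theta;C(T))$ for every $m$. Any uniformly convergent series $f=\sum_kb_ke_k$ satisfies $\langle\nu_k,f\rangle=b_k$ and $\|f\|_H^2=\sum_kb_k^2\in[0,\infty]$.*

*Proof.* The dense subspace $\mathcal K(M(T))$ contains an infinite orthonormal sequence. It tends to zero weakly in $H$, and hence uniformly, because the embedding in $C(T)$ is compact. Pass to a subsequence with
$$
\|e_k\|_\infty\le2^{-k}\big/\big(1+\|a_k\|_{C^k(\Theta)}\big).
$$
This gives the convergence. Since $\langle\nu_k,e_j\rangle=\delta_{kj}$, we have $\langle\nu_k,f\rangle=b_k$. If $f\in H$, then $\sum b_k^2<\infty$ by Bessel's inequality. Conversely, if $\sum b_k^2<\infty$, the series converges to $f$ in $H$. ∎

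## Appendix B Fundamental tools

**Proposition B.1.** *Let $S\ni0$ be a compact subset of the ball of radius $\rho$ in a $p$-dimensional normed space. Let $(G_u)_{u\in S}$ be a continuous centered Gaussian process with*
$$
G_0=0,\qquad\|G_u-G_v\|_{L^2}\le L\|u-v\|,\qquad\|G_u\|_{L^2}\le\sigma,
$$
*where $0<\sigma\le L\rho$. Then*
$$
\Big\|\sup_{u\in S}|G_u|\Big\|_{L^q}\le C_{p,q}\,\sigma\sqrt{\log(eL\rho/\sigma)}.
$$

*Proof.* By comparison of volumes, $S$ has a $\delta$-net for the $L^2$-distance with at most $(1+2L\rho/\delta)^p$ points. Dudley's entropy bound [5] gives
$$
\mathbb E\sup_S|G|\le C\int_0^{2\sigma}\sqrt{p\log(1+2L\rho/\delta)}\,d\delta\le C_p\,\sigma\sqrt{\log(eL\rho/\sigma)}.
$$
By Borell's concentration inequality [11, Appendix A.2], the $L^q$-norm of the supremum exceeds its mean by at most $C\sigma\sqrt q$. ∎

The following is the finite-dimensional case of the Hájek–Le Cam theorems in [11, Theorems 3.11.2 and 3.11.5]. The local parameter space is the range of $V$, with inner product $(Va,Vc)\mapsto a^{\mathsf T}Vc$.

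**Proposition B.2.** *Let $\xi\sim N(0,V)$, let $E$ be the range of $V$, and let $\varepsilon_k\to0$. For $u\in E$, let $P_{k,u}$ be probability measures, and let $\theta_k(u)\in\mathbb R^p$ satisfy $\varepsilon_k^{-1}(\theta_k(u)-\theta_k(0))\to u$. Suppose that, under $P_{k,0}$, the variables $\log(dP_{k,Vc}/dP_{k,0})$ converge in finite-dimensional distributions to $c^{\mathsf T}\xi-\frac12c^{\mathsf T}Vc$. Then, for all estimators $\tilde\theta_k$ and every loss function $w$,*
$$
\sup_{I\subset E\text{ finite}}\ \liminf_{k\to\infty}\ \max_{u\in I}\ \mathbb E_{k,u}\,w\big(\varepsilon_k^{-1}(\tilde\theta_k-\theta_k(u))\big)\ge\mathbb E\,w(\xi).
$$
*If $\varepsilon_k^{-1}(\tilde\theta_k-\theta_k(u))$ has the same limit law under $P_{k,u}$ for all $u\in E$, then this law has $N(0,V)$ as a convolution factor.*
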